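# A One-Star Review of Convex Penalties: Lower Bounds and a Single-Pass Algorithm for Poisson Intensity Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-pixel image $f^\star$ is usually estimated from counts $y\sim\mathrm{Poisson}(Af^\star)$ by minimizing the negative log-likelihood plus a convex penalty. We prove that this approach has a limitation that no data-independent convex penalty removes. Suppose that a flat field and one point source of equal total flux are observed directly. Even if the penalty weight is tuned with knowledge of the truth, the worst-case $\ell_1$ and Hellinger errors are of the same order as those of the raw counts. This holds at every light level, once $n$ and the expected number of photons exceed a constant. A small relative error thus takes order $n$ photons, although order $\log n$ suffice.

We then give an algorithm that avoids this limitation, reads each photon once, and has no tuning parameter. Its Hellinger risk for $Af^\star$ obeys an oracle inequality for every nonnegative matrix $A$, with no incoherence condition and no lower bound on the intensity. For flux-preserving $A$, it attains the direct-observation minimax rates, up to logarithms, for compressible images and for images whose square root is piecewise Hölder of order at most one.

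## I. Introduction

Photon-limited instruments often view scenes in which faint diffuse emission and bright compact sources appear together. A star in a nebula is one example, and a lesion in weakly active tissue is another. The recorded counts are modeled as

$$y\sim\mathrm{Poisson}(Af^\star),\tag{1}$$

where $f^\star\in\mathbb R_+^n$ is the image, $A\in\mathbb R_+^{m\times n}$ describes the instrument, and the entries of $y$ are independent.

The SPIRAL framework of Harmany, Marcia and Willett [1] estimates $f^\star$ by penalized likelihood and allows any such $A$. It offers two kinds of penalty. Convex penalties, such as $\ell_1$ norms and total variation, lead to problems that can be solved globally. Penalties based on recursive dyadic partitions have strong statistical guarantees, but for general $A$ the algorithm is not guaranteed to reach the global minimizer to which those guarantees refer.

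This leaves two questions:

- Can some convex penalty do the work of the partition penalty?
- If not, can an efficient algorithm attain partition-type rates for every $A$?

We answer the first negatively. We answer the second positively for the error in $Af^\star$, on the image classes of Section IV-C.

### A. Problem formulation

The penalized likelihood estimate is a solution of

$$\underset{f\ge0}{\text{minimize}}\ \ F_y(f)+\tau\,\mathrm{pen}(f),\qquad F_y(f)=\sum_{i=1}^m\big[(Af)_i-y_i\log(Af)_i\big].\tag{2}$$

The penalty may take the value $+\infty$, which imposes a constraint. A solution is always understood to have finite $F_y$ and finite penalty.

We measure errors in $\ell_1$ and in the squared Hellinger distance

$$H(a,b)=\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2,$$

which is the squared error after variance stabilization. By the Cauchy–Schwarz inequality,

$$\|a-b\|_1\le H(a,b)+2\sqrt{H(a,b)\,\|b\|_1}.\tag{3}$$

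An arbitrary $A$ need not determine $f^\star$, so our general bounds concern $H(A\hat f,Af^\star)$. For direct observation, $A=\mathrm{Id}$, this is the error in the image itself. We write $I=\|Af^\star\|_1$ for the expected number of photons, $\mathbf 1$ for the all-ones vector, and $e_j$ for the $j$th unit vector.

### B. Related work

Near-minimax Hellinger bounds for partition estimators under direct observation were established in [2], [3]. Raginsky et al. [4] proved oracle inequalities for Poisson compressed sensing, using a global search over a countable family. Later bounds for sparse Poisson inverse problems rely on restricted isometry or restricted eigenvalue conditions [5]–[8].

The bias of convex penalties on large coefficients is a classical concern [9]. Bellec [10] and Celentano and Montanari [11] prove lower bounds for broad classes of convex penalties under Gaussian noise. In Gaussian sparse denoising, however, soft thresholding attains the minimax rate. Under Poisson-type noise, the sensitivity of the lasso to large coefficients is studied in [12], and data-dependent weights are proposed in [8]. Poisson and Gaussian objectives are compared at low dose in [13]. Our lower bounds apply to all data-independent convex penalties in (2), and the gap they exhibit is nearly a factor of $n$.

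Conditionally on the number of photons, (1) is a mixture estimation problem. The bounds for greedy and maximum likelihood mixture estimates in [14], [15] depend on ratios of the component densities, which are infinite for typical imaging matrices. Two lines of work avoid such ratios and are the closest to our algorithm. Bhaskara, Suresh and Zadimoghaddam [16] compute sparse approximate solutions of arbitrary nonnegative systems. Orseau, Lattimore and Legg [17] analyze the Soft-Bayes update, which Li [18] applied to emission tomography.

Our update is Soft-Bayes, a form of the Prod rule [19], run with many learning rates at once as in [20], [21]. The update and its potential argument come from those papers, and a bound for exactly sparse images is within reach of the methods of [16], [17]. What is new here is a risk bound weighted by the unknown Fisher information. This weighting is what yields optimal rates. On Lipschitz images, a bound that only counts atoms gives risk of order $I^{2/3}$, whereas ours gives $I^{1/2}$, both up to logarithms.

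### C. Contributions

Theorem 1 shows that under direct observation no convex penalty improves on the raw counts by more than a constant factor, in the worst case over flat fields with one point source. The weight $\tau$ may be chosen by an oracle, as in the experiments of [1].

Theorem 2 treats general $A$ and extended objects. It assumes a fixed $\tau$, at least one expected background count in each affected bin, and $N$ candidate objects with disjoint footprints in the data. If up to $k\le N/2$ objects of contrast $\kappa\ge4$ are present, every convex penalty has worst-case Hellinger risk at least of order $\min(N,k\kappa)$. A risk of order $k\log N$ is attainable.

Theorem 3 gives an oracle inequality for a single-pass algorithm, valid for every nonnegative $A$. Theorem 4 derives rates for flux-preserving $A$, and Theorem 5 gives matching lower bounds, up to logarithms, at $A=\mathrm{Id}$.

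## II. Limits of Convex Penalties

Throughout this section, $\mathrm{pen}$ is convex. It may be designed with full knowledge of $A$ and of the class of images, but it does not depend on $y$.

### A. Optimality conditions

Both lower bounds compare the solutions for two data sets. We read $y_i/\mu_i$ as zero when $y_i=0$.

**Lemma 1.** *Let $f$ and $f'$ solve (2) with data $y,y'$ and weights $\tau,\tau'\ge0$. Put $\mu=Af$, $\mu'=Af'$, and*

$$D=\sum_i\Big(\frac{y_i}{\mu_i}-1\Big)(\mu_i'-\mu_i),\qquad D'=\sum_i\Big(\frac{y_i'}{\mu_i'}-1\Big)(\mu_i-\mu_i').$$

*Then $\min(D,D')\le0$. If $\tau=\tau'$, then $D+D'\le0$.*

*Proof.* The derivative of $F_y$ at $f$ in the direction $f'-f$ is $-D$. Optimality of $f$ and convexity of the penalty give $D\le\tau[\mathrm{pen}(f')-\mathrm{pen}(f)]$. Likewise $D'\le\tau'[\mathrm{pen}(f)-\mathrm{pen}(f')]$. Both claims follow. ∎

In [1], a small offset $\beta$ is added inside the logarithm. The lemma and the bounds below then hold with $A\hat f+\beta\mathbf 1$ in place of $A\hat f$.

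We will also use an elementary fact. If $x,x',a,a'\ge0$, then

$$x\ge1-a\ \text{ and }\ x'\ge1-a'\quad\Longrightarrow\quad xx'\ge1-a-a'.\tag{4}$$

### B. A flat field with one point source

Let $A=\mathrm{Id}$, fix a background level $\lambda>0$, and consider the images

$$f^{(j)}=\lambda\mathbf 1+n\lambda\,e_j,\qquad j=1,\dots,n.$$

For these images, the raw counts $y$ have expected $\ell_1$ error $O(n\min(\lambda,\sqrt\lambda))$ and expected Hellinger error $O(n\min(\lambda,1))$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\min(n,n\lambda)\ge C$ and that $\mathrm{pen}$ is convex. For each $j$ and $y$, let $\hat f=\hat f_j(y)$ solve (2) with an arbitrary weight $\tau=\tau(j,y)\ge0$. Then for some $j$, with probability at least $1/2$ under $y\sim\mathrm{Poisson}(f^{(j)})$,*

$$\|\hat f-f^{(j)}\|_1\ge c\,n\min(\lambda,\sqrt\lambda),\qquad H(\hat f,f^{(j)})\ge c\,n\min(\lambda,1).$$

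*Proof.* Put $\omega=\max(1,\sqrt\lambda)$ and $\sigma=\min(\lambda,\sqrt\lambda)=\omega\min(\lambda,1)$. Let $R=\varepsilon n\sigma$, where $\varepsilon\le1/4$ is a small absolute constant. Suppose, for a contradiction, that for every $j$ the $\ell_1$ error is at most $R$ with probability greater than $1/2$.

Call a background pixel $i$ *high* if $y_i\ge\lambda+\omega/2$, and *suppressed* if $\hat f_i\le\lambda+\omega/100$. A background pixel is high with probability at least $c_0\min(\lambda,1)$, for an absolute $c_0>0$. Indeed, this probability equals $1-e^{-\lambda}$ for $\lambda\le1/2$. It is bounded below on compact subsets of $(0,\infty)$, and it has a positive limit as $\lambda\to\infty$ by the central limit theorem.

Call $y$ *good for $j$* if

$$\|\hat f_j(y)-f^{(j)}\|_1\le R,\qquad \|y-f^{(j)}\|_2^2\le20n\lambda,\qquad \sum_{i\ne j}y_i\le10n\lambda.$$

By Markov's inequality, each of the last two conditions fails with probability at most $0.1$. Hence $y$ is good with probability greater than $0.3$.

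*Step 1: a pair of data sets.* For $i\neq j$, draw an arrow $j\to i$ if there is a $y$, good for $j$, for which $i$ is both high and suppressed. We claim that every $j$ has more than $(n-1)/2$ outgoing arrows.

Otherwise, a fixed set $U$ of at least $(n-1)/2$ background pixels receives no arrow from $j$. The number of high pixels in $U$ is binomial with mean at least $c_0n\min(\lambda,1)/4$. If $C$ is large, this number exceeds half its mean with probability at least $0.9$, so it does so for some good $y$. For that $y$, no high pixel of $U$ is suppressed. The $\ell_1$ error is therefore at least $c_0n\sigma/800$, which exceeds $R$ when $\varepsilon<c_0/800$. This proves the claim.

There are thus more than $\binom n2$ arrows, so some pair satisfies $j\to j'$ and $j'\to j$. Let $y,y'$ be data sets that witness these two arrows, and let $\mu,\mu'$ be the corresponding estimates. We will show that $D>0$. By symmetry $D'>0$ as well, contradicting Lemma 1.

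*Step 2: the terms of $D$.* Since $R\le n\lambda/4$, we have $\mu'_{j'}-\mu_{j'}\ge n\lambda/2$ and $0\le\mu_j'\le\mu_j$.

Pixel $j'$ is high and suppressed for $y$. Its term in $D$ is therefore at least $\gamma n\lambda/2$, where

$$\gamma=\frac{\lambda+\omega/2}{\lambda+\omega/100}-1=\frac{0.49\,\omega}{\lambda+\omega/100}.$$

The term of pixel $j$ is

$$(y_j-\mu_j)(\mu_j'/\mu_j-1)\ge-|y_j-\mu_j|\ge-R-\sqrt{20n\lambda}.$$

For each remaining pixel, put

$$\delta_i=\min\Big\{1,\ \frac{|\mu_i-\lambda|+|\mu_i'-\lambda|}{\lambda}\Big\}.$$

When $\mu_i>0$, applying (4) to $\mu_i'/\lambda$ and $\lambda/\mu_i$ gives $\mu_i'/\mu_i\ge1-\delta_i$. The term of pixel $i$ is thus at least $-y_i\delta_i-|\mu_i'-\mu_i|$. Summing over all pixels,

$$D\ge\frac{\gamma n\lambda}{2}-3R-\sqrt{20n\lambda}-\sum_{i\ne j,j'}y_i\delta_i.\tag{5}$$

*Step 3: positivity.* If $\lambda\le1/100$, then $\gamma\ge24.5$ and the last sum in (5) is at most $10n\lambda$. Hence $D\ge1.5\,n\lambda-\sqrt{20n\lambda}>0$ for large $C$.

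If $\lambda>1/100$, then $\omega/100\le\lambda$, so $\gamma n\lambda/2\ge0.12\,n\omega$. Moreover $\sum\delta_i^2\le\sum\delta_i\le2R/\lambda$, and therefore

$$\sum y_i\delta_i=\lambda\sum\delta_i+\sum(y_i-\lambda)\delta_i\le2R+\sqrt{40nR}.$$

Using $R\le\varepsilon n\omega$, we obtain

$$D\ge n\omega\big(0.12-5\varepsilon-\sqrt{40\varepsilon}-\sqrt{20/n}\big)>0$$

for small $\varepsilon$ and large $C$.

This contradiction proves the $\ell_1$ bound. The Hellinger bound follows on the same event from (3), because $\|f^{(j)}\|_1=2n\lambda$ and $\lambda\min(\lambda,1)=\sigma^2$. ∎

The estimation problem itself is easy. If $p$ is the true mean, a competitor $q$ has at least as large a likelihood with probability at most $e^{-H(p,q)/2}$. This is Markov's inequality for the square root of the likelihood ratio. By a union bound, maximum likelihood over a finite family $\mathcal F$ containing the truth satisfies

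$$\mathbb E\,H(A\hat f,Af^\star)\le2\log|\mathcal F|+2.\tag{6}$$

Here this is $2\log n+2$.

The obstruction comes from combining convexity with the Poisson likelihood. Least squares with the convex penalty $t\|f-\lambda\mathbf 1\|_1$ soft-thresholds $y-\lambda\mathbf 1$. If $t$ is a large multiple of $\sqrt{\lambda\log n}+\log n$, Bernstein's inequality shows that every background pixel is recovered exactly with probability at least $0.95$. The $\ell_1$ error is then $O(\sqrt{n\lambda}+\log n)$ with probability at least $0.9$. On this class, penalized least squares can therefore far outperform every convex instance of (2).

### C. Extended objects and general sensing matrices

For a fixed weight, the obstruction requires neither single-pixel sources nor extreme contrast. For a set $S$ of detector bins, let $H_S$ denote the part of the sum defining $H$ that runs over $S$.

**Lemma 2.** *Let $\hat f(y)$ solve (2) with a fixed convex penalty and a fixed $\tau$. Let $p$ and $q$ be mean vectors that agree outside $S$. Suppose that $1\le p_i\le q_i$ on $S$, and that $\sum_Sq_i\ge\kappa\sum_Sp_i>0$ with $\kappa\ge4$. Then*

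$$\mathbb E_pH_S(A\hat f,p)+\frac1\kappa\,\mathbb E_qH_S(A\hat f,q)\ge\frac1{2000}.$$

*Proof.* Denote the two expectations by $R$ and $R'$. Couple $y\sim\mathrm{Poisson}(p)$ and $y'\sim\mathrm{Poisson}(q)$ so that they are equal outside $S$ and independent on $S$. Lemma 1 gives

$$\sum_i\big[y_i(\mu_i'/\mu_i-1)+y_i'(\mu_i/\mu_i'-1)\big]\le0.$$

The terms outside $S$ are nonnegative, because $x+1/x\ge2$. We may therefore restrict the sum to $S$, as we do for all sums below.

Put $\kappa_i=q_i/p_i$ and

$$\delta_i=\frac{2|\sqrt{\mu_i}-\sqrt{p_i}|}{\sqrt{p_i}}+\frac{2|\sqrt{\mu_i'}-\sqrt{q_i}|}{\sqrt{q_i}}.$$

Both $x^2$ and $x^{-2}$ are at least $1-2|x-1|$. By (4), $\mu_i'/\mu_i\ge\kappa_i(1-\delta_i)$ and $\mu_i/\mu_i'\ge(1-\delta_i)/\kappa_i$ whenever the ratios are defined. Hence

$$Z:=\sum\big[(\kappa_i-1)y_i-(1-1/\kappa_i)y_i'\big]\le\sum(\kappa_iy_i+y_i'/\kappa_i)\,\delta_i.\tag{7}$$

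Let $\chi^2=\sum q_i^2/p_i$. The Cauchy–Schwarz inequality gives $\chi^2\ge\kappa\sum q_i\ge\kappa^2\sum p_i$. The variable $Z$ has mean zero, and

$$(\mathbb EZ^2)^{1/2}\ge\Big(\sum(\kappa_i-1)^2p_i\Big)^{1/2}\ge\chi-\Big(\sum p_i\Big)^{1/2}\ge\tfrac34\chi.$$

A Poisson variable with mean at least one has kurtosis at most $4$, so $\mathbb EZ^4\le4(\mathbb EZ^2)^2$. Hölder's inequality then gives

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\tfrac14(\mathbb EZ^2)^{1/2}\ge\tfrac3{16}\chi.$$

The right side of (7) is nonnegative, and $\mathbb E(\kappa_iy_i+y_i'/\kappa_i)^2\le8q_i^2$. By Cauchy–Schwarz, its expectation is at most

$$4\sqrt2\,\Big(\chi\sqrt R+\Big(\sum q_i\Big)^{1/2}\sqrt{R'}\Big)\le4\sqrt2\,\chi\big(\sqrt R+\sqrt{R'/\kappa}\big).$$

Thus $\sqrt R+\sqrt{R'/\kappa}\ge3/(64\sqrt2)$, and $R+R'/\kappa\ge9/16384>1/2000$. ∎

**Theorem 2.** *Let $A\ge0$. Let $b$ be a background image, and let $o_1,\dots,o_N\ge0$ be objects whose footprints $S_j=\mathrm{supp}(Ao_j)$ are nonempty and disjoint. Suppose that $Ab\ge1$ on every footprint and that, for some $\kappa\ge4$ and all $j$,*

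$$\sum_{i\in S_j}(Ab+Ao_j)_i\ge\kappa\sum_{i\in S_j}(Ab)_i.$$

*Let $1\le k\le N/2$. For every convex penalty and fixed $\tau$, some image $f^\star=b+\sum_{j\in U}o_j$ with $|U|\le k$ satisfies*

$$\mathbb E\,H(A\hat f,Af^\star)\ge\frac{\min(N,k\kappa)}{6000}.$$

*Proof.* Let $R_{\max}$ be the largest risk over these images. Draw a uniform $(k-1)$-element set $U$ and a uniform $j\notin U$. Apply Lemma 2 to the images indexed by $U$ and $U\cup\{j\}$, with $S=S_j$.

Given $U$, the index $j$ is uniform over $N-k+1$ values. Given $U\cup\{j\}$, it is uniform over $k$ values. Since the footprints are disjoint, averaging gives

$$\frac{R_{\max}}{N-k+1}+\frac{R_{\max}}{k\kappa}\ge\frac1{2000}.$$

The left side is at most $3R_{\max}/\min(N,k\kappa)$. ∎

By (6), a risk of $2k\log(N+1)+2$ is attainable at every contrast. Disjoint footprints arise for separated objects under any compactly supported blur. They also arise in limited-angle tomography, when the objects are spaced along a direction that the scanner does not measure.

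## III. Algorithm

We now process the photons one at a time. Let $T=\|y\|_1$, and let $i_1,\dots,i_T$ be the bins of the detected photons in order of arrival. If time stamps are unavailable, a uniformly random order serves equally well. Given $T$, these bins are independent with common law $p^\star=Af^\star/I$.

The algorithm uses a dictionary of nonnegative images $d_1,\dots,d_J$, called atoms. Put $s_j=\|Ad_j\|_1$, discard any atom with $s_j=0$, and let $a_j=Ad_j/s_j$. Thus $a_j$ is the law of a detected photon emitted by atom $j$.

> **Algorithm 1** (Single-Pass Intensity REconstruction, SPIRE)
>
> 1. If $T=0$, return $\hat f=0$. Otherwise set $K=\lceil\log_2(2T)\rceil$ and $\eta_h=2^{-h}$ for $h=1,\dots,K$. Initialize $w_{jh}=1/(JK)$.
> 2. For $t=1,\dots,T$, form
> $$\pi_j^t=\frac{\sum_h\eta_hw_{jh}}{\sum_{j',h}\eta_hw_{j'h}},\qquad p^t=\sum_j\pi_j^ta_j,$$
> and update
> $$w_{jh}\leftarrow w_{jh}\Big(1-\eta_h+\eta_h\frac{a_j(i_t)}{p^t(i_t)}\Big).$$
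> 3. Return $\hat f=\sum_j\big(\sum_t\pi_j^t\big)\,d_j/s_j$.

Only the entry $p^t(i_t)$ is needed in step 2. The output is nonnegative by construction.

### A. Canonical basis

For sparse images we may take $d_j=e_j$ and $J=n$.

### B. Partition-based dictionary

Suppose that the image has $n=4^\ell$ pixels on a square grid, with $\ell\ge1$. The *dyadic dictionary* consists of the indicators $\mathbf 1_Q$ of all dyadic squares, from the whole image down to single pixels. It has fewer than $4n/3$ atoms. A nonnegative image that is constant on each of the $k$ cells of a recursive dyadic partition is a nonnegative combination of $k$ atoms.

## IV. Algorithmic Details

### A. Computational complexity

Let $\nu$ be the total number of nonzero entries in rows $i_1,\dots,i_T$ of $A$, counted with repetition. This is the cost of back-projecting the photons one by one. Once $A^\top\mathbf 1$ is available, SPIRE with the dyadic dictionary takes

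$$O\big((n+\nu\log n)\log(2+T)\big)$$

arithmetic operations.

To see this, write the weights at step $t$ as $w_{jh}=(1-\eta_h)^{t-1}v_{jh}$. The factor $v_{jh}$ changes only if square $j$ meets the support of the current row. There are at most $\ell+1$ such squares per nonzero entry, and only these squares contribute to $p^t(i_t)$. The normalizing constant is obtained by maintaining the $K$ sums $\sum_jv_{jh}$.

Finally, $\pi_j^t=\sum_h\gamma_h^tv_{jh}$ for scalars $\gamma_h^t$ that do not depend on $j$. If we keep running sums of these scalars, $\sum_t\pi_j^t$ needs updating only when some $v_{jh}$ changes, and once at the end.

### B. Risk bound

We use the following assumptions:

- (A1) Every pixel lies in the support of some atom, before any are discarded.
- (A2) $A$ is flux-preserving, meaning that each column sums to at most one.

Both dictionaries above satisfy (A1), which ensures that $p^t(i_t)>0$. Assumption (A2) is a normalization of $A$ and is needed only in Section IV-C.

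For coefficients $c\in\mathbb R_+^J$, let $g=\sum_jc_jd_j$ and define

$$\mathcal C(c)=\sum_{j:\,c_j>0}c_j\Big(\sum_i\frac{(Ad_j)_i^2}{(Ag)_i}\Big)^{1/2},\tag{8}$$

with $0/0=0$. The inner sum is the Fisher information for $c_j$ at the image $g$. Thus $\mathcal C$ is an $\ell_1$ norm in which each coefficient is measured in units of its own noise level. The algorithm never computes these units.

The proof rests on three lemmas. The first is the potential argument of [19]–[21].

**Lemma 3.** *Let $r_j^t=a_j(i_t)/p^t(i_t)$. For all $j$ and $h$,*

$$\sum_{t=1}^T\log\big(1+\eta_h(r_j^t-1)\big)\le\log(JK).$$

*Proof.* The definition of $p^t$ gives $\sum_{j,h}\eta_hw_{jh}(r_j^t-1)=0$, so the weights always sum to one. Each weight starts at $1/(JK)$ and ends at a value of at most one. ∎

The ratios $r_j^t$ can be arbitrarily large. We will truncate them in the analysis, and the next lemma shows that the truncated ratios still control the Hellinger error.

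**Lemma 4.** *For $x,z,p\ge0$, let $G=\max(p,x/4,z/4)$. Then, with $0/0=0$,*

$$\frac{xz}{G}-x-z+p\ \ge\ \tfrac12(\sqrt x-\sqrt p)^2-8(\sqrt x-\sqrt z)^2.$$

*Proof.* The case $G=0$ is trivial. If $G=p>0$, the left side equals

$$\frac{(x-p)(z-p)}p\ge\frac{(x-p)^2-(x-z)^2}{2p}.$$

The claim then follows from $(\sqrt x+\sqrt p)^2\ge p$ and $(\sqrt x+\sqrt z)^2\le16p$.

Otherwise, let $s=\max(x,z)>4p$ and $u=\min(x,z)$. The left side is at least $3u-s$, and $(\sqrt x-\sqrt p)^2\le s$. It therefore suffices to show that $3u+8(\sqrt s-\sqrt u)^2\ge\frac32s$. By Cauchy–Schwarz, the left side of this inequality is at least $s/(\frac13+\frac18)=\frac{24}{11}s$. ∎

**Lemma 5.** *Condition on $T\ge1$, and put $\bar p=T^{-1}\sum_tp^t$ and $\Lambda_T=1+\log(JK)$. Let $q=\sum_j\theta_ja_j$ for a probability vector $\theta$. For $\theta_j>0$, let $V_j=\sum_ia_j(i)^2/q(i)$. Then*

$$\mathbb E\,H(\bar p,p^\star)\le16\,H(q,p^\star)+18\sqrt{\frac{\Lambda_T}{T}}\sum_{j:\,\theta_j>0}\theta_j\sqrt{V_j}.$$

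*Proof.* Define

$$G^t(i)=\max\{p^t(i),\ p^\star(i)/4,\ q(i)/4\},\qquad \tilde r_j^t=\frac{a_j(i_t)}{G^t(i_t)}\le r_j^t.$$

The function $G^t$ depends only on earlier photons. Conditionally on them, $i_t$ has law $p^\star$. Since $G^t\ge p^\star/4$ and $(G^t)^2\ge p^\star q/16$, we obtain

$$\mathbb E\,\tilde r_j^t\le4,\qquad \mathbb E(\tilde r_j^t)^2\le16V_j.$$

By Cauchy–Schwarz, $V_j\ge1$. Hence $\mathbb E(\tilde r_j^t-1)^2\le17V_j$.

Let $m_j=T^{-1}\sum_t\mathbb E(\tilde r_j^t-1)$. Lemma 3 remains true with $\tilde r$ in place of $r$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ and taking expectations, we find

$$m_j\le\frac{\Lambda_T}{\eta_hT}+17\eta_hV_j\qquad\text{for every }h.\tag{9}$$

We claim that

$$m_j\le9\sqrt{\Lambda_TV_j/T}.\tag{10}$$

If $\Lambda_TV_j/T\ge1/9$, this follows from $m_j\le3$. Otherwise $\eta^\ast=\sqrt{\Lambda_T/(17V_jT)}$ lies between $1/(2T)$ and $1/12$. Some $\eta_h$ is then within a factor $\sqrt2$ of $\eta^\ast$, and (9) gives (10) because $(\sqrt2+1/\sqrt2)\sqrt{17}<9$.

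On the other hand, Lemma 4 summed over the bins gives

$$\sum_j\theta_jm_j=\frac1T\sum_t\mathbb E\Big[\sum_i\frac{p^\star(i)q(i)}{G^t(i)}-1\Big]\ge\frac1{2T}\sum_t\mathbb E\,H(p^t,p^\star)-8H(q,p^\star).$$

Combining this with (10) and the convexity of $H(\cdot,p^\star)$ completes the proof. ∎

We can now state the oracle inequality. It is a Poisson counterpart of the $\ell_1$ bound for the Gaussian lasso, which likewise needs no condition on the design [22]. Put

$$\Lambda=1+\log J+\log\big(2+\log_2(1+I)\big).$$

**Theorem 3.** *Let $A\ge0$ and $f^\star\ge0$ be arbitrary, and assume (A1). The output of SPIRE satisfies*

$$\mathbb E\,H(A\hat f,Af^\star)\le1+\inf_{c\ge0}\Big\{32\,H(Ag,Af^\star)+36\sqrt\Lambda\ \mathcal C(c)\Big\},\tag{11}$$

*where $g=\sum_jc_jd_j$. In particular, if $f^\star$ is a nonnegative combination of $k$ atoms, then*

$$\mathbb E\,H(A\hat f,Af^\star)\le1+36\sqrt{kI\Lambda}.\tag{12}$$

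*Proof.* We may assume $I>0$. Fix $c$ and let $I_g=\|Ag\|_1$. For probability vectors $p,q$ and scalars $a,b\ge0$,

$$H(ap,bq)=(\sqrt a-\sqrt b)^2+\sqrt{ab}\,H(p,q).\tag{13}$$

If $I_g<I/4$, then $H(Ag,Af^\star)\ge I/4$. The bound follows because the risk is always at most $\mathbb E(T+I)=2I$.

Suppose that $I_g\ge I/4$, and put $\theta_j=c_js_j/I_g$. Then $q=Ag/I_g$ and $\sum_j\theta_j\sqrt{V_j}=\mathcal C(c)/\sqrt{I_g}$. Since $A\hat f=T\bar p$, identity (13) and Lemma 5 give

$$\mathbb E\,H(A\hat f,Af^\star)\le\mathbb E(\sqrt T-\sqrt I)^2+16\sqrt I\,\mathbb E\sqrt T\ H(q,p^\star)+18\sqrt{\frac I{I_g}}\ \mathcal C(c)\ \mathbb E\big[\sqrt{\Lambda_T}\,;\,T\ge1\big].$$

The first term is at most $\mathbb E(T-I)^2/I=1$. The second is at most $32\sqrt{II_g}\,H(q,p^\star)$, which is at most $32H(Ag,Af^\star)$ by (13). In the third, $K\le2+\log_2(1+T)$, so Jensen's inequality bounds the expectation by $\sqrt\Lambda$. This proves (11).

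Since $Ag\ge c_jAd_j$ for every $j$, we have

$$\mathcal C(c)\le\sum_j\sqrt{c_js_j}.\tag{14}$$

Taking $g=f^\star$ and applying Cauchy–Schwarz gives (12). ∎

The images of Theorem 1 are combinations of two dyadic atoms. By (12) and (3), SPIRE estimates them with expected relative $\ell_1$ error $O((\Lambda/I)^{1/4})$ when $I\ge\Lambda$, without knowing $\lambda$. A fixed small relative error is thus reached with $O(\log n)$ photons. By Theorem 1, convex penalties need order $n$.

### C. Rates for compressible and piecewise smooth images

From now on we use the dyadic dictionary. For an image $v\ge0$ and a dyadic square $Q$, let $v_Q$ be the minimum of $v$ on $Q$. Let $Q^+$ be the parent of $Q$, with $v_{Q^+}=0$ when $Q$ is the whole image. Define

$$B(v)=\sum_Q|Q|^{1/2}\,(v_Q-v_{Q^+}),$$

where $|Q|$ counts pixels. This resembles the $\ell_1$ norm of the Haar coefficients, with local minima in place of local means, as in a morphological pyramid [23].

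**Lemma 6.** *Assume (A2).*

1. *$H(Ag,Ag')\le H(g,g')$ for all $g,g'\ge0$.*
2. *$\mathcal C(c+c')\le\mathcal C(c)+\mathcal C(c')$.*
3. *Every $g\ge0$ has coefficients $c\ge0$ with $\mathcal C(c)\le2B(\sqrt g)$.*

*Proof.* The triangle inequality in a weighted $\ell_2$ norm gives

$$\big(\sqrt{(Ag)_i}-\sqrt{(Ag')_i}\big)^2\le\sum_xA_{ix}\big(\sqrt{g_x}-\sqrt{g_x'}\big)^2.$$

Summing over $i$ proves the first claim. The second holds because adding coefficients increases the denominators in (8).

For the third, let $v=\sqrt g$ and $c_Q=v_Q^2-v_{Q^+}^2\ge0$. The sum $\sum_Qc_Q\mathbf 1_Q$ telescopes to $g$ at every pixel. If $c_Q>0$, then $Ag\ge v_Q^2A\mathbf 1_Q$ with $v_Q>0$, so

$$\sum_i\frac{(A\mathbf 1_Q)_i^2}{(Ag)_i}\le\frac{\|A\mathbf 1_Q\|_1}{v_Q^2}\le\frac{|Q|}{v_Q^2}.$$

Finally, $c_Q/v_Q\le2(v_Q-v_{Q^+})$. ∎

We next define the piecewise smooth class. Fix $0<\alpha\le1$, $L\ge1$ and an exposure $M\ge1$. Level $j$ of the dyadic tree consists of $4^j$ squares. For an image $u$ with values in $[0,1]$, call a level-$j$ square *regular* if the oscillation of $u$ on it is at most $L2^{-\alpha j}$.

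Let $\mathcal P(\alpha,L,M)$ be the set of images $(M/n)u^2$ such that, at each level $j$, all but at most $L2^j$ squares are regular. The exceptional squares accommodate edges. The intensity may vanish.

**Theorem 4.** *For every $A\ge0$ satisfying (A2), the risk $\mathcal R=\mathbb E\,H(A\hat f,Af^\star)$ of SPIRE with the dyadic dictionary obeys the following bounds.*

*(a) For every $f^\star\ge0$, $\ \mathcal R\le1+72\sqrt\Lambda\,B(\sqrt{f^\star})$.*

*(b) If $\sum_x(f_x^\star)^q\le\rho$ with $1/2\le q\le1$, then $\mathcal R\le1+36\,\rho\,\Lambda^{1-q}$.*

*(c) Let $f^\star=f_0+z$, where $f_0\in\mathcal P(\alpha,L,M)$ and $z\ge0$ is any collection of point sources. Then, with $C_L$ depending only on $L$,*

$$\mathcal R\le C_L\,M^{1/(1+\alpha)}\sqrt\Lambda\,\log n+36\sqrt\Lambda\sum_x\sqrt{z_x}.$$

*Proof.* Part (a) is (11) with $g=f^\star$, combined with Lemma 6.

For (b), let $g$ keep the pixels with $f_x^\star>\Lambda$ and vanish elsewhere. By (11), (14) and Lemma 6,

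$$\mathcal R\le1+36\sum_x\min\big(f_x^\star,\sqrt{\Lambda f_x^\star}\big).$$

Each minimum is at most $(f_x^\star)^q\Lambda^{1-q}$.

For (c), write $f_0=(M/n)u^2$ and put

$$j_0=\Big\lceil\frac{\log_2M}{2+2\alpha}\Big\rceil.\tag{15}$$

Starting from the whole image, split a square unless it is a single pixel or is a regular square of level at least $j_0$. On each final cell, let $g_0$ equal the minimum of $f_0$ there. Then

$$H(g_0+z,f_0+z)\le H(g_0,f_0)\le ML^24^{-\alpha j_0}\le L^2M^{1/(1+\alpha)}.$$

The whole image contributes at most $\sqrt M$ to $B(\sqrt{g_0})$. The four children of a split square of level $j$ together contribute at most $2\sqrt M\,2^{-j}$ times the oscillation of $u$ on that square. No other squares contribute.

At level $j$, regular squares are split only if $j<j_0$, and they account for at most $2L\sqrt M\,2^{(1-\alpha)j}$. The exceptional squares account for at most $2L\sqrt M$. Summing over the $\ell$ levels gives

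$$B(\sqrt{g_0})\le\sqrt M\big(1+4L\ell\,2^{(1-\alpha)j_0}\big)\le9L\ell\,M^{1/(1+\alpha)}.$$

Now apply (11) to $g=g_0+z$, using Lemma 6 for $g_0$ and (14) for $z$. ∎

The algorithm is the same in all three parts. It is not told $\rho$, $q$, $\alpha$, $L$ or $M$.

### D. Optimality of the rates

Direct observation satisfies (A2), so a lower bound for $A=\mathrm{Id}$ limits any guarantee that is uniform in $A$. The following is a standard application of Assouad's method [24].

**Theorem 5.** *Let $A=\mathrm{Id}$. There is an absolute $c>0$ such that the maximal Hellinger risk of every estimator is at least*

- *$c\rho$ over each of the classes $\{B(\sqrt f)\le\rho\}$ and $\{\sum_xf_x^q\le\rho\}$, when $1\le\rho\le n/4$;*
- *$cM^{1/(1+\alpha)}$ over $\mathcal P(\alpha,L,M)$, when $M\le n^{1+\alpha}$.*

*Proof.* Suppose that a class contains all images obtained by choosing one of two patterns on each of $N$ disjoint cells, the rest of the image being fixed. Suppose also that the two patterns on each cell are at squared Hellinger distance $\Delta^2$.

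On one cell, the losses of any estimate against the two patterns sum to at least $\Delta^2/2$. The two Poisson laws $P,P'$ on that cell satisfy

$$\sum\min(P,P')\ge\tfrac12\Big(\sum\sqrt{PP'}\Big)^2=\tfrac12e^{-\Delta^2}.$$

Under the uniform prior the cells are independent, so the Bayes risk is at least $N\Delta^2e^{-\Delta^2}/8$.

For the first claim, take $\lfloor\rho\rfloor$ pixels in distinct dyadic $2\times2$ blocks. Give each the value $0$ or $1$, and set all other pixels to zero. These images lie in both classes, and $\Delta=1$.

For the second claim, note that $j_0\le\ell$ in (15). On each square of level $j_0$, let $u$ equal $\frac12$ or $\frac12+\frac122^{-\alpha j_0}$. Every dyadic square is then regular. Here $N=4^{j_0}\ge M^{1/(1+\alpha)}$ and $\Delta^2=\frac14M4^{-(1+\alpha)j_0}\in[\frac1{64},\frac14]$. ∎

In these ranges $\Lambda=O(\log n)$. Parts (a) and (b) of Theorem 4 are therefore optimal within a factor $O(\sqrt{\log n})$, and part (c) with $z=0$ is optimal within a factor $O_L(\log^{3/2}n)$.

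## V. Conclusion

Under the Poisson likelihood, a convex penalty that removes the noise from a faint background must also distort bright sources. For a directly observed flat field with one source, this conflict limits every data-independent convex penalty to a constant-factor gain over the raw counts, however its weight is tuned. Efficient computation does not depend on such a penalty. One pass over the photons attains the direct-observation rates for piecewise smooth images, up to logarithms, for the intensity produced by any flux-preserving instrument.

The results have limits. The lower bounds do not cover penalties whose shape depends on the data, such as reweighted $\ell_1$ norms. The upper bounds concern $Af^\star$, and converting them into image errors requires a stability estimate for the particular instrument. The bound (11) is never smaller than order $\sqrt I$, so it does not give the risk of order $k\log n$ that exhaustive search achieves over finite sparse families. It also does not give the optimal rate for all images whose square root has bounded variation, because an isolated dark pixel in a bright region is expensive for $B$. We leave open whether either improvement is possible in polynomial time for every $A$.
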